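\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title{Wasserstein Gradient Flows of the Discrepancy with Distance Kernel Reach Gaussian Targets\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{MMD Flows to Gaussian Targets}
\institute{}
\maketitle

\begin{abstract}
On the real line, the maximum mean discrepancy $\F_\nu=\mathcal D_K^2(\cdot,\nu)$ with the negative distance kernel is convex along geodesics. In dimensions $d\ge2$ it is not even semiconvex, and it has stationary points different from $\nu$. We prove that its Wasserstein gradient flow nevertheless converges globally if $\nu$ is the standard Gaussian. For all $d\ge2$, all Riesz kernels $K(x,y)=-|x-y|^r$ with $r\in[1,2)$ and all bounded initial densities $\mu_0$ with finite second moment, we obtain
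$\F_\nu(\gamma(t))\le \KL(\mu_0,\nu)/(rt)$.
This bound is dimension-free and sharp up to an absolute constant. The rate persists under small perturbations of the target. For $N$ particles with independent initial positions, the bound holds in expectation at all times, up to an error $(d+3)N^{-1+(2-r)/d}$. For Gaussians with arbitrary covariance, we show that there are no spurious local minimizers, and that the particle flow from almost every initialization ends in a configuration whose discrepancy is polynomially small in $N$.
\keywords{Maximum mean discrepancy \and Wasserstein gradient flows \and Riesz kernel \and Global convergence.}
\end{abstract}

\section{Introduction}

Wasserstein gradient flows \cite{AGS} of maximum mean discrepancies (MMDs) $\F_\nu=\mathcal D_K^2(\cdot,\nu)$ are meant to transport an initial measure to a target $\nu$, see \cite{AKSG}. The Riesz kernels $K(x,y)=-|x-y|^r$ are a common choice, in particular the negative distance kernel $r=1$, which gives the energy distance \cite{SR}. They are used in generative modeling \cite{HWAH} and for computing representative point sets \cite{MJ}. The basic question is whether the flow actually arrives at $\nu$.

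For $d=r=1$, Hertrich, Beinert, Gr\"af and Steidl \cite{HBGS} showed by means of quantile functions that $\F_\nu$ is convex along geodesics, and they computed the flows which end in a Dirac measure. General targets on the line were treated in \cite{DSBHS}. For $d\ge2$, the functional is not $\lambda$-convex for any $\lambda$ \cite{HGBS}, and much less is known. Global convergence holds for the Coulomb kernel on the torus, where a maximum principle is available \cite{BV,CCCF}. For more regular Riesz kernels, Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} proved convergence on the torus for smooth positive densities which start close to the target. Lin and Rigollet \cite{LR} obtained global convergence to the uniform measure from an entropy inequality. On $\R^d$, Rosenzweig, Slep\v cev and Wang \cite{RSW} established well-posedness, asymptotic criticality and conditional convergence to the target. They also constructed singular critical points different from the target, which obstruct an unconditional result. A modified flow with jumps was proposed in \cite{DLRR}. To our knowledge, no unconditional convergence theorem for the unmodified flow on $\R^d$ covers all dimensions.

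In this paper, we prove such a theorem for isotropic Gaussian targets and their neighbors, and we describe the energy landscape for all Gaussians. Let $d\ge2$ and $r\in[1,2)$.
\begin{itemize}
\item For $\nu=\Nor(q,\alpha\Id)$, the Kullback--Leibler (KL) divergence to $\nu$ decreases along the MMD flow $\gamma$, and
\[
\F_\nu(\gamma(t))\le\frac{\alpha\KL(\mu_0,\nu)}{rt}.
\]
The initial density need not be smooth, positive or close to $\nu$. The rate $1/t$ extends to a neighborhood of these targets, which contains measures that are not log-concave (Theorem~\ref{thm:flow}).
\item If $\nu$ is any Gaussian, or any Student distribution with finite variance, then $\nu$ is the only local minimizer of $\F_\nu$, even with respect to $W_\infty$ (Theorem~\ref{thm:local}).
\item For any nondegenerate Gaussian, the $N$-particle flow converges from almost every initialization, and its limit obeys an explicit error bound (Theorem~\ref{thm:particles}). In the isotropic case, we obtain a bound for all $N$ and all finite times (Theorem~\ref{thm:finite}).
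\end{itemize}
The common mechanism is that the Ornstein--Uhlenbeck process contracts the MMD, because the kernel is homogeneous. The same quantity which measures this contraction also measures the expansion of Gaussian volume by the MMD flow. Since the total Gaussian volume is finite, the discrepancy cannot remain large.

Several ingredients have precedents. Exchanging the roles of two gradient flows is the flow interchange technique of \cite{MMS}. Contraction properties of Fourier-based metrics are classical in kinetic theory \cite{CT}. The closest uses of the entropy as a Lyapunov functional are \cite{LR} and the work of Cozzi and Santambrogio \cite{CS} on the sliced Wasserstein flow to the standard Gaussian. The entropy of the joint law of the particles was used for Stein variational gradient descent in \cite{BBG}.

\paragraph{Outline of the paper.}
Section~\ref{sec:mmd} collects formulas for the MMD and constructs its flow. Global convergence is proved in Section~\ref{sec:flow}. Section~\ref{sec:local} deals with local minimizers and Section~\ref{sec:part} with particle flows. The examples in Section~\ref{sec:ex} show that spurious stationary points exist and that the rate is sharp. Section~\ref{sec:conc} states what remains open.

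\section{Discrepancies and Their Wasserstein Gradient Flows}\label{sec:mmd}

Throughout, let $d\ge2$, $r\in[1,2)$, $\psi(x)\coloneqq|x|^r$ and $K(x,y)\coloneqq-\psi(x-y)$. By $\P_2^b(\R^d)$ we denote the measures in the Wasserstein space $\P_2(\R^d)$ which have a bounded density, and we identify them with their densities. The function $\psi$ is convex. Its distributional Hessian is the locally integrable function $\nabla^2\psi(x)=O(|x|^{r-2})$, and for $x,y\neq0$ we have
\begin{equation}\label{eq:psi}
|\nabla\psi(x)-\nabla\psi(y)|\le C\min\bigl\{|x-y|^{r-1},\ |x-y|\,(|x|^{r-2}+|y|^{r-2})\bigr\}.
\end{equation}

Let $\hat\sigma(\xi)\coloneqq\int e^{-\mathrm i\langle\xi,x\rangle}\,\d\sigma(x)$. There is a constant $a=a_{d,r}>0$ such that
\[
\psi(x)=\int_{\R^d}\bigl(1-\cos\langle\xi,x\rangle\bigr)\,\d m(\xi),\qquad \d m(\xi)\coloneqq a\,|\xi|^{-d-r}\,\d\xi,
\]
see \cite{SR}. Hence, on signed measures with total mass zero and finite second moment,
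\begin{equation}\label{eq:norm}
\langle\sigma,\tau\rangle_K\coloneqq-\frac12\int\psi*\sigma\,\d\tau=\frac12\int\hat\sigma\,\overline{\hat\tau}\,\d m
\end{equation}
is an inner product. Its norm is invariant under translations and is multiplied by $c^{r/2}$ under the dilation $x\mapsto cx$, $c>0$. For $\nu\in\P_2(\R^d)$, the \emph{MMD functional} and its velocity field are
\[
\F_\nu(\mu)\coloneqq\mathcal D_K^2(\mu,\nu)\coloneqq\|\mu-\nu\|_K^2,\qquad v_\mu\coloneqq\nabla\psi*(\mu-\nu).
\]
By \eqref{eq:psi}, the field $v_\mu$ is bounded. For $f\in L_1\cap L_\infty$, we also need the energy
\[
\I(f)\coloneqq\iint\Delta\psi(x-y)f(x)f(y)\,\d x\,\d y=\int|\xi|^2|\hat f|^2\,\d m\ge0,
\]
where $\Delta\psi(x)=r(d+r-2)|x|^{r-2}$. For vector-valued $f$, we sum over the components.

\begin{lemma}\label{lem:fourier}
Let $\mu,\nu\in\P_2^b(\R^d)$ and $\sigma\coloneqq\mu-\nu$.\\
{\rm i)} We have $\int\diver v_\mu\,\d\sigma=\I(\sigma)$.\\
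{\rm ii)} For every symmetric matrix $B$ and every $q\in\R^d$,
\[
\int\langle B(x-q),v_\mu(x)\rangle\,\d\sigma(x)=-\frac12\int\Bigl((d+r)\frac{\langle\xi,B\xi\rangle}{|\xi|^2}-\tr B\Bigr)|\hat\sigma(\xi)|^2\,\d m(\xi).
\]
In particular, the integral equals $-r\F_\nu(\mu)$ for $B=\Id$.\\
{\rm iii)} Every vector field $f\in L_1\cap L_\infty$ fulfills $|\int\langle f,v_\mu\rangle\,\d x|^2\le2\F_\nu(\mu)\,\I(f)$.
\end{lemma}

\begin{proof}
i) This follows from $\diver v_\mu=\Delta\psi*\sigma$.\\
ii) Since $\nabla\psi$ is odd, the left-hand side equals
\[
\frac12\iint\langle B(x-y),\nabla\psi(x-y)\rangle\,\d\sigma(x)\,\d\sigma(y)=-\frac{\d}{\d t}\Big|_{t=0}\|(e^{tB})_\#\sigma\|_K^2 .
\]
By \eqref{eq:norm} and a substitution,
\[
\|(e^{tB})_\#\sigma\|_K^2=\frac a2\,e^{-t\tr B}\int|\hat\sigma(\xi)|^2\,|e^{-tB}\xi|^{-d-r}\,\d\xi,
\]
and differentiation gives the claim.\\
iii) We have $v_\mu(x)=-\mathrm i\int\xi\,e^{\mathrm i\langle\xi,x\rangle}\hat\sigma(\xi)\,\d m(\xi)$. The integral converges absolutely, since $|\hat\sigma(\xi)|\le C|\xi|$ and $\hat\sigma\in L_2$. Thus $|\int\langle f,v_\mu\rangle\,\d x|\le\int|\xi|\,|\hat f|\,|\hat\sigma|\,\d m$, and we apply the Cauchy--Schwarz inequality. \qed
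\end{proof}

A well-posedness theory for the flow is developed in \cite{RSW}. We include the short argument for bounded densities.

\begin{proposition}\label{prop:flow}
Let $\mu_0,\nu\in\P_2^b(\R^d)$. There is a unique continuous curve $\gamma\colon[0,\infty)\to\P_2(\R^d)$, with densities bounded locally uniformly in time, such that
\[
\partial_t\gamma(t)+\diver(v_t\,\gamma(t))=0,\qquad v_t\coloneqq v_{\gamma(t)},\qquad\gamma(0)=\mu_0 .
\]
On bounded time intervals, $v_t$ and $\nabla v_t$ are bounded and continuous in $(t,x)$, and $\gamma(t)=(X_t)_\#\mu_0$ for the flow map $X_t$ of $v_t$. The curve $\gamma$ is a Wasserstein gradient flow of $\F_\nu$, and
\begin{equation}\label{eq:diss}
\frac{\d}{\d t}\F_\nu(\gamma(t))=-\int|v_t|^2\,\d\gamma(t).
\end{equation}
\end{proposition}

\begin{proof}
For a probability density $\mu\le M$, we have $\sup_x\int|x-y|^{r-2}\,\d\mu(y)\le C(1+M)$. Hence $\nabla v_\mu$ is bounded in terms of $M$ and $\nu$. Since $\nabla^2\psi$ is the sum of an integrable and a bounded continuous function, $\nabla v_\mu(x)$ is continuous in $(\mu,x)$ on this set of densities.

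Fix $T>0$ and put $L\coloneqq\|\Delta\psi*\nu\|_\infty$. Consider the continuous maps $X\colon[0,T]\times\R^d\to\R^d$ for which $X_t-\Id$ is uniformly bounded and $(X_t)_\#\mu_0\le e^{Lt}\|\mu_0\|_\infty$. They form a complete space under the uniform distance. Assign to $X$ the flow map of the field $v_{(X_t)_\#\mu_0}$. The divergence of this field is at least $-L$, so the space is mapped to itself. By \eqref{eq:psi}, the fields belonging to $X$ and $X'$ differ at time $t$ by at most $C_T\|X_t-X_t'\|_\infty$. By Gronwall's lemma, the assignment is a contraction for the distance $\sup_te^{-\Lambda t}\|X_t-X_t'\|_\infty$ with large $\Lambda$. This gives existence. It also gives uniqueness, since every solution in the stated class has a Lipschitz velocity field and is therefore transported by its flow map.

The function $\psi*(\mu-\nu)$ has the Lipschitz gradient $v_\mu$, so $v_\mu$ belongs to the regular tangent space at $\mu$. For an optimal plan $\pi$ between $\mu$ and any $\mu'\in\P_2(\R^d)$, we get
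\[
\F_\nu(\mu')-\F_\nu(\mu)\ge2\langle\mu-\nu,\mu'-\mu\rangle_K\ge-\int\langle v_\mu(x),y-x\rangle\,\d\pi(x,y)-CW_2^2(\mu,\mu').
\]
Thus $v_t\in-\partial\F_\nu(\gamma(t))$, so $\gamma$ is a Wasserstein gradient flow. Finally, \eqref{eq:diss} follows from
\[
\F_\nu(\gamma(t'))-\F_\nu(\gamma(t))=\langle\gamma(t')+\gamma(t)-2\nu,\ \gamma(t')-\gamma(t)\rangle_K
\]
after dividing by $t'-t$ and letting $t'\to t$. \qed
\end{proof}

We call $\gamma$ the \emph{MMD flow} starting at $\mu_0$.

\section{MMD Flows to Gaussian Targets}\label{sec:flow}

We consider targets of the form
\begin{equation}\label{eq:target}
\nu=e^{-V},\qquad V(x)=\tfrac12\langle x-q,B(x-q)\rangle+U(x)+\text{const},
\end{equation}
where $B$ is symmetric positive definite and $U\in C_c^\infty(\R^d)$. The size of the perturbation $U$ is measured by the smallest constant $\beta(U)\in[0,\infty]$ with
\[
\I(f\,\nabla U)\le\beta(U)^2\,\I(f)\qquad\text{for all }f\in L_1\cap L_\infty .
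\]

\begin{lemma}\label{lem:beta}
The seminorm $\beta$ is finite on $C_c^\infty(\R^d)$.
\end{lemma}

\begin{proof}
Let $p\coloneqq(d+r-2)/2\in(0,d/2)$ and $g\coloneqq|\cdot|^{-p}|\hat f|$, so that $\I(f)=a\|g\|_{L_2}^2$. For $b=\partial_jU$, the inequality $|\eta|^p\le C(|\xi|^p+|\xi-\eta|^p)$ yields
\[
|\xi|^{-p}\,|\widehat{bf}(\xi)|\le C\,(|\hat b|*g)(\xi)+C\,|\xi|^{-p}\bigl((|\cdot|^p|\hat b|)*g\bigr)(\xi).
\]
Both convolutions are bounded in $L_2$ and in $L_\infty$ by a multiple of $\|g\|_{L_2}$. Since $|\xi|^{-p}$ is square integrable on the unit ball and bounded outside, the claim follows. \qed
\end{proof}

Note that $\KL(\mu,\nu)\coloneqq\int\log(\mu/\nu)\,\d\mu$ is finite for all $\mu\in\P_2^b(\R^d)$ and all targets \eqref{eq:target}. The following theorem is our main result.

\begin{theorem}\label{thm:flow}
Let $\mu_0\in\P_2^b(\R^d)$, and let $\gamma$ be the MMD flow starting at $\mu_0$.\\
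{\rm i)} If $\nu=\Nor(q,\alpha\Id)$ with $\alpha>0$, then
\begin{equation}\label{eq:H}
\frac{\d}{\d t}\KL(\gamma(t),\nu)=-\I(\gamma(t)-\nu)-\frac r\alpha\,\F_\nu(\gamma(t)),
\end{equation}
and
\begin{equation}\label{eq:rate}
\F_\nu(\gamma(t))\le\frac{\alpha\KL(\mu_0,\nu)}{rt},\qquad t>0.
\end{equation}
{\rm ii)} More generally, let $\nu$ be given by \eqref{eq:target} with
\[
\kappa\coloneqq(d+r)\,\lambda_{\min}(B)-\tr B-\tfrac12\beta(U)^2>0 .
\]
Then $\KL(\gamma(t),\nu)$ is non-increasing and $\F_\nu(\gamma(t))\le\KL(\mu_0,\nu)/(\kappa t)$.

In both cases, $t\,\F_\nu(\gamma(t))\to0$ and $W_p(\gamma(t),\nu)\to0$ for all $p\in[1,2)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Let $\nu$ be as in \eqref{eq:target} and $\sigma_t\coloneqq\gamma(t)-\nu$. By the change of variables formula,
\[
\KL(\gamma(t),\nu)=\int\bigl(\log\mu_0-\log\det\nabla X_t+V\circ X_t\bigr)\,\d\mu_0 .
\]
The time derivative of the integrand is $-(\diver v_t-\langle\nabla V,v_t\rangle)\circ X_t$. On bounded time intervals it is dominated by $C(1+|x|)$, so we may differentiate under the integral. Integration by parts shows that $\diver v_t-\langle\nabla V,v_t\rangle$ has mean zero with respect to $\nu$. Therefore
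\[
\frac{\d}{\d t}\KL(\gamma(t),\nu)
=-\int\diver v_t\,\d\sigma_t+\int\langle B(x-q),v_t\rangle\,\d\sigma_t+\int\langle\nabla U,v_t\rangle\,\d\sigma_t .
\]
For $B=\alpha^{-1}\Id$ and $U=0$, this is \eqref{eq:H} by Lemma~\ref{lem:fourier}. In general, the three parts of that lemma bound the right-hand side by
\[
-\I(\sigma_t)-\bigl((d+r)\lambda_{\min}(B)-\tr B\bigr)\F_\nu(\gamma(t))+\beta(U)\sqrt{2\F_\nu(\gamma(t))\,\I(\sigma_t)}\ \le\ -\kappa\,\F_\nu(\gamma(t)).
\]
Since the KL divergence is nonnegative, we obtain
\[
\kappa\int_0^\infty\F_\nu(\gamma(t))\,\d t\le\KL(\mu_0,\nu).
\]
By \eqref{eq:diss}, the integrand is non-increasing. This gives the bound in ii) and $t\,\F_\nu(\gamma(t))\to0$. In case i) we have $\kappa=r/\alpha$, which gives \eqref{eq:rate}.

For the last claim, we use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\int f\,\d P\le\KL(P,Q)+\log\int e^f\,\d Q,
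\end{equation}
valid for probability measures $P,Q$ and measurable $f$ bounded from below. With $f(x)=c|x|^2$ and small $c>0$, it shows that the second moments of $\gamma(t)$ are bounded. Hence the curve is relatively compact with respect to $W_p$ for $p<2$. By \eqref{eq:norm} and Fatou's lemma, every limit point as $t\to\infty$ has the same Fourier transform as $\nu$. \qed
\end{proof}

\begin{remark}
By Lemma~\ref{lem:beta}, the condition $\kappa>0$ holds for all $B$ close to $\alpha^{-1}\Id$ and all sufficiently small multiples of a given $U$. Moreover, $\beta$ is invariant under the rescaling $U\mapsto\varepsilon U(\cdot/\varepsilon)$, which multiplies the Hessian by $1/\varepsilon$. Thus Theorem~\ref{thm:flow}\,ii) covers targets which are not log-concave.
\end{remark}

\begin{remark}\label{rem:precond}
Every nondegenerate Gaussian $\nu=\Nor(q,\Sigma)$ is reached if we keep the kernel and use the transport cost $|\Sigma^{-1/2}(x-y)|^2$, that is, the velocity $\Sigma v_t$. Indeed, $\diver(\Sigma v_t)=\tr(\Sigma\nabla^2\psi)*\sigma_t$ and $\tr(\Sigma\nabla^2\psi)\ge0$, so the construction in Proposition~\ref{prop:flow} applies and $\F_\nu$ decreases. Since $\langle\nabla V,\Sigma v_t\rangle=\langle x-q,v_t\rangle$, the above computation gives
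\[
\frac{\d}{\d t}\KL(\gamma(t),\nu)=-\int\langle\xi,\Sigma\xi\rangle|\hat\sigma_t|^2\,\d m-r\F_\nu(\gamma(t)).
\]
Hence $\F_\nu(\gamma(t))\le\KL(\mu_0,\nu)/(rt)$ along this preconditioned flow.
\end{remark}

\section{Local Minimizers}\label{sec:local}

Since $\F_\nu$ is convex along mixtures, its local minimizers with respect to $W_2$ are trivially global. For a transport dynamics, the relevant notion is local minimality with respect to $W_\infty$, where mass may only move over short distances, see \cite{BCLR}. We consider the Gaussians and the Student distributions
\begin{equation}\label{eq:student}
\nu\propto\bigl(1+\theta\langle x-q,\Sigma^{-1}(x-q)\rangle\bigr)^{-(d+1+1/\theta)/2},\qquad\theta\in(0,1),
\end{equation}
with positive definite $\Sigma$. These have $1+1/\theta>2$ degrees of freedom.

\begin{theorem}\label{thm:local}
Let $\nu=\Nor(q,\Sigma)$ with an arbitrary positive semidefinite $\Sigma$, or let $\nu$ be given by \eqref{eq:student}. Suppose that $\mu\in\P_2(\R^d)$ and $\delta>0$ satisfy $\F_\nu(\mu)\le\F_\nu(\mu')$ whenever $W_\infty(\mu,\mu')\le\delta$. Then $\mu=\nu$.
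\end{theorem}

\begin{proof}
We may assume $q=0$, and we set $\theta\coloneqq0$ in the Gaussian case. Let $w$ and $\tilde w$ be independent Brownian motions in $\R$ and $\R^d$, and consider the linear It\^o equation
\[
\d Y_h=-Y_h\,\d h+\sqrt{2\theta}\,Y_h\,\d w_h+(2\Sigma)^{1/2}\,\d\tilde w_h .
\]
The measure $\nu$ is invariant. For $\theta=0$, this is the Ornstein--Uhlenbeck process. For $\theta>0$, the process does not explode and its generator is $f\mapsto\nu^{-1}\diver(\nu\,(\Sigma+\theta xx^{\mathrm T})\nabla f)$.

The solution has the form $Y_h=A_hY_0+Z_h$, where $(A_h,Z_h)$ is independent of $Y_0$ and
\[
A_h=e^{\sqrt{2\theta}\,w_h-(1+\theta)h},\qquad\E A_h=e^{-h},\qquad\E\bigl[|A_h-1|^4+|Z_h|^4\bigr]=O(h^2)\quad\text{as }h\to0 .
\]
Let $Y_0\sim\mu$, let $\mu_h$ be the law of $Y_h$, and put $\sigma\coloneqq\mu-\nu$. Then $\mu_h-\nu$ is the expected push-forward of $\sigma$ under $x\mapsto A_hx+Z_h$. The inequalities of Minkowski and Jensen give
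\[
\|\mu_h-\nu\|_K\le\E[A_h^{r/2}]\,\|\sigma\|_K\le e^{-rh/2}\|\sigma\|_K,
\]
and consequently
\begin{equation}\label{eq:descent}
\langle\sigma,\mu_h-\mu\rangle_K\le(e^{-rh/2}-1)\,\F_\nu(\mu).
\end{equation}

Next, we suppress the long displacements. Let $\mu_h'$ be the law of the random vector which equals $Y_h$ if $|Y_h-Y_0|\le\delta$ and $Y_0$ otherwise. All mixtures of $\mu$ and $\mu_h'$ are within $W_\infty$-distance $\delta$ of $\mu$. Hence $\langle\sigma,\mu_h'-\mu\rangle_K\ge0$. Since $\psi*\sigma$ is Lipschitz continuous, we obtain by conditioning on $Y_0$ that
\begin{align*}
|\langle\sigma,\mu_h-\mu_h'\rangle_K|
&\le C\,\E\bigl[|Y_h-Y_0|\,1_{\{|Y_h-Y_0|>\delta\}}\bigr]\\
&\le C_\delta\,\E\min\bigl\{h(1+|Y_0|)^2,\ h^2(1+|Y_0|)^4\bigr\}.
\end{align*}
By dominated convergence, the last expression is $o(h)$. Dividing \eqref{eq:descent} by $h$ and letting $h\to0$ yields $\F_\nu(\mu)=0$. \qed
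\end{proof}

\section{Particle Flows}\label{sec:part}

In computations, $\F_\nu$ is restricted to empirical measures. Let $\nu=\Nor(q,\Sigma)$ with positive definite $\Sigma$. For $\x=(x_1,\dots,x_N)\in(\R^d)^N$, we set $\mu_\x\coloneqq\frac1N\sum_i\delta_{x_i}$ and
\[
F_N(\x)\coloneqq\F_\nu(\mu_\x)=-\frac1{2N^2}\sum_{i\ne j}\psi(x_i-x_j)+\frac1N\sum_iu(x_i)-\frac12\int u\,\d\nu,\qquad u\coloneqq\psi*\nu .
\]
This function is real analytic on the open set $\Omega$ of configurations with pairwise distinct points. On $\Omega$, we consider the \emph{particle flow} without preconditioning,
\begin{equation}\label{eq:ode}
\dot x_i=-N\nabla_{x_i}F_N(\x)=\frac1N\sum_{j\ne i}\nabla\psi(x_i-x_j)-\nabla u(x_i).
\end{equation}

\begin{lemma}\label{lem:ode}
Every solution of \eqref{eq:ode} starting in $\Omega$ exists for all $t\ge0$ and stays in a compact subset of $\Omega$. Every local minimizer of $F_N$ on $(\R^d)^N$ belongs to $\Omega$.
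\end{lemma}

\begin{proof}
The map $\nabla\psi$ is monotone, and $\nabla u$ has a finite Lipschitz constant $L$. Hence
\[
\frac{\d}{\d t}|x_i-x_j|\ge\frac{2r}N|x_i-x_j|^{r-1}-L|x_i-x_j| .
\]
As $r<2$, the right-hand side is positive for small distances, so the distances stay bounded away from zero. The function $\x\mapsto\|\mu_\x-\delta_0\|_K$ is continuous, positive for $\x\neq0$ and homogeneous of degree $r/2$. Thus $F_N$ has bounded sublevel sets. Since it decreases along the flow, the first claim follows.

If $x_i=x_j$, move these points to $x_i\pm he$ for a unit vector $e$. Their mutual interaction changes $F_N$ by $-(2h)^r/N^2$. By convexity of $\psi$, the sum of the other interaction terms does not increase, and the terms containing $u$ change by $O(h^2)$. Hence $\x$ is not a local minimizer. \qed
\end{proof}

We denote the flow map of \eqref{eq:ode} by $\Phi_t\colon\Omega\to\Omega$. It is a diffeomorphism onto its image. With the spectral norm $\|\Sigma\|$ and the effective rank $n$, we define
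\begin{equation}\label{eq:eps}
n\coloneqq\frac{\tr\Sigma}{\|\Sigma\|}\in(1,d],\qquad\varepsilon_N\coloneqq(n+3)\,\|\Sigma\|^{r/2}\,N^{-1+(2-r)/n}.
\end{equation}
Since $n>1\ge2-r$, we have $\varepsilon_N\to0$. For large $n$, the exponent is close to that of $N$ independent samples from $\nu$, whose expected value of $F_N$ is of order $N^{-1}$. Further, let
\[
\mathcal Lf\coloneqq\sum_{i=1}^N\bigl(\tr(\Sigma\nabla_{x_i}^2f)-\langle x_i-q,\nabla_{x_i}f\rangle\bigr)
\]
be the Ornstein--Uhlenbeck operator on $(\R^d)^N$.

The next lemma is the counterpart of \eqref{eq:H} for particles. The difficulty is that empirical measures have infinite energy $\I$, and that removing the diagonal destroys positivity. We split the kernel into a bounded positive definite part and a nonnegative remainder, as is customary for Coulomb systems, see, e.g., \cite{HS}. Since our kernel is anisotropic, a sharp cutoff of the scales need not leave a nonnegative remainder. We use a power-law cutoff adapted to $n$ instead.

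\begin{lemma}\label{lem:key}
On $\Omega$, we have $\mathcal LF_N\le-r\,(F_N-\varepsilon_N)$.
\end{lemma}

\begin{proof}
By translation and scaling, we may assume $q=0$ and $\|\Sigma\|=1$, so that $\tr\Sigma=n$.

\emph{Step 1: an identity.} Let $G\coloneqq\tr(\Sigma\nabla^2\psi)$. For an even kernel $H$, put
\[
\I_N[H]\coloneqq\frac1{N^2}\sum_{i\ne j}H(x_i-x_j)-\frac2N\sum_i(H*\nu)(x_i)+\int H*\nu\,\d\nu .
\]
Euler's identity $\langle z,\nabla\psi(z)\rangle=r\psi(z)$ gives $\mathcal L[\psi(x_i-x_j)]=(2G-r\psi)(x_i-x_j)$. Combined with Gaussian integration by parts, it also gives $ru=\langle x,\nabla u\rangle+G*\nu$, that is,
\[
\tr(\Sigma\nabla^2u)-\langle x,\nabla u\rangle=2\,G*\nu-ru .
\]
The left-hand side has mean zero with respect to $\nu$, so $r\int u\,\d\nu=2\int G*\nu\,\d\nu$. Inserting these three relations into the formula for $F_N$, we arrive at
\begin{equation}\label{eq:LF}
\mathcal LF_N=-rF_N-\I_N[G].
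\end{equation}
It remains to prove $\I_N[G]\ge-r\varepsilon_N$.

\emph{Step 2: splitting the kernel.} With $e_s(x)\coloneqq e^{-|x|^2/(2s)}$ and $c_r\coloneqq r2^{r/2-1}/\Gamma(1-\frac r2)$, we have $\psi=c_r\int_0^\infty(1-e_s)\,s^{r/2-1}\,\d s$. Hence, for $x\ne0$,
\[
G=c_r\int_0^\infty h_s\,s^{r/2-1}\,\d s,\qquad h_s\coloneqq-\tr(\Sigma\nabla^2e_s)=\Bigl(\frac ns-\frac{\langle x,\Sigma x\rangle}{s^2}\Bigr)e_s .
\]
Each $h_s$ has a nonnegative Fourier transform. Moreover, $\int_0^\infty|h_s|\,s^{r/2-1}\,\d s\le C|x|^{r-2}$, which justifies the use of Fubini's theorem below. For $\eta>0$, let
\[
k\coloneqq\tfrac12(n+r-2)>0,\qquad\chi(s)\coloneqq\min\{1,(\eta/s)^k\},
\]
and
\[
G_1\coloneqq c_r\int_0^\infty\chi(s)\,h_s\,s^{r/2-1}\,\d s,\qquad G_0\coloneqq c_r\int_0^\infty(1-\chi(s))\,h_s\,s^{r/2-1}\,\d s .
\]
The function $G_0$ is continuous and positive definite, and
\begin{equation}\label{eq:G0}
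G_0(0)\le c_r\,n\int_\eta^\infty s^{r/2-2}\,\d s=\frac{2nc_r}{2-r}\,\eta^{r/2-1}.
\end{equation}
Since $\langle x,\Sigma x\rangle\le|x|^2$, we have $h_s\ge\frac nse_s-2\partial_se_s$. For $x\neq0$, integration by parts in $s$ produces no boundary terms and yields
\[
G_1(x)\ge2c_r\int_0^\infty\bigl(k\chi(s)+s\chi'(s)\bigr)\,e_s(x)\,s^{r/2-2}\,\d s\ge0 .
\]
Positive definiteness of $G_0$ and nonnegativity of $G_1$ imply
\begin{equation}\label{eq:split}
\I_N[G]=\I_N[G_0]+\I_N[G_1]\ge-\frac{G_0(0)}N-2\sup G_1*\nu .
\end{equation}

\emph{Step 3: the remainder.} Let $\lambda_j\in(0,1]$ be the eigenvalues of $\Sigma$. Then
\[
(e_s*\nu)(x)=D(s)\,e^{-\frac12\langle x,(\Sigma+s\Id)^{-1}x\rangle},\qquad D(s)\coloneqq\prod_{j=1}^d\Bigl(1+\frac{\lambda_j}s\Bigr)^{-1/2}.
\]
The positive definite function $h_s*\nu$ is maximal at the origin, where it equals $D(s)\sum_j\frac{\lambda_j}{\lambda_j+s}=2sD'(s)$. Using $\chi(s)\le(\eta/s)^k$, we get
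\[
\sup G_1*\nu\le2c_r\eta^kJ,\qquad J\coloneqq\int_0^\infty s^{1-n/2}D'(s)\,\d s .
\]
We claim that $J\le\frac32$. Note that $D$ is a cumulative distribution function on $(0,\infty)$. By concavity of the logarithm, $D(s)\le D_*(s)\coloneqq(1+1/s)^{-n/2}$. If $n\ge2$, then $s^{1-n/2}$ is non-increasing, and thus
\[
J\le\int_0^\infty s^{1-n/2}D_*'(s)\,\d s=\frac n2\int_0^\infty(1+s)^{-n/2-1}\,\d s=1 .
\]
If $1<n<2$, we use $1-D(s)\le\min\{1,\frac n{2s}\}$ to obtain
\[
J=\Bigl(1-\frac n2\Bigr)\int_0^\infty s^{-n/2}(1-D(s))\,\d s\le1+\Bigl(1-\frac n2\Bigr)\le\frac32 .
\]

Finally, we choose $\eta\coloneqq N^{-2/n}$. Then \eqref{eq:G0} and \eqref{eq:split} give
\[
\I_N[G]\ge-c_r\Bigl(\frac{2n}{2-r}+6\Bigr)N^{-1+(2-r)/n}.
\]
Let $z\coloneqq1-\frac r2\in(0,\frac12]$. Since $\log\Gamma$ is convex and $\Gamma'(1)>-\log2$, we have $\Gamma(1+z)\ge2^{-z}$. Thus $c_r=rz\,2^{-z}/\Gamma(1+z)\le rz$, and the constant above is at most $r(n+6z)\le r(n+3)$. \qed
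\end{proof}

This lemma excludes bad stable configurations for every Gaussian target.

\begin{theorem}\label{thm:particles}
Let $\nu=\Nor(q,\Sigma)$ with an arbitrary positive definite $\Sigma$, let $N\ge1$, and let $\varepsilon_N$ be given by \eqref{eq:eps}.\\
{\rm i)} Every critical point $\x\in\Omega$ of $F_N$ with positive semidefinite Hessian satisfies $F_N(\x)\le\varepsilon_N$. In particular, this holds for every local minimizer of $F_N$.\\
{\rm ii)} For Lebesgue almost every $\x\in\Omega$, the particle flow $\Phi_t(\x)$ converges as $t\to\infty$ to a configuration $\x^*$ with $F_N(\x^*)\le\varepsilon_N$.
\end{theorem}

\begin{proof}
i) At such a point, $\mathcal LF_N\ge0$. The claim follows from Lemmas~\ref{lem:key} and~\ref{lem:ode}.\\
ii) By \L ojasiewicz's theorem \cite{Loj}, a gradient trajectory of a real analytic function which stays in a compact subset of its domain converges to a critical point. By Lemma~\ref{lem:ode}, this applies to all trajectories. In view of i), it suffices to show that almost no trajectory converges to a critical point whose Hessian has a negative eigenvalue.

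We follow the standard argument of \cite{LSJR,PP}. By the center-stable manifold theorem \cite[Thm.~III.7]{Shub}, each such point has a neighborhood in which the points whose forward orbit under $\Phi_1$ never leaves the neighborhood lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such critical points. A trajectory converging to one of them meets one of the corresponding submanifolds at an integer time. Since preimages of null sets under $\Phi_t$ are null sets, the claim follows. \qed
\end{proof}

In the isotropic case, we can also bound the time which the particles need. The estimate does not rely on a mean-field limit, and its error term does not grow with $t$.

\begin{theorem}\label{thm:finite}
Let $\nu=\Nor(q,\alpha\Id)$, so that $\varepsilon_N=(d+3)\,\alpha^{r/2}N^{-1+(2-r)/d}$. Let the initial positions $x_1,\dots,x_N$ be independent with law $\mu_0$, where $\KL(\mu_0,\nu)<\infty$.\\
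{\rm i)} For all $N\ge1$ and $t>0$,
\[
\E\,F_N(\Phi_t(\x))\le\frac{\alpha\KL(\mu_0,\nu)}{rt}+\varepsilon_N .
\]
{\rm ii)} If $\mu_0\le M\nu$, then for each $t>0$, with probability at least $1-e^{-N}$,
\[
F_N(\Phi_t(\x))\le\frac{\alpha\,(1+\log M)}{rt}+\varepsilon_N .
\]
\end{theorem}

\begin{proof}
Let $\nu_N\coloneqq\nu^{\otimes N}$, and let
\[
J_t(\x)\coloneqq\frac{\nu_N(\Phi_t(\x))}{\nu_N(\x)}\det\nabla\Phi_t(\x)
\]
be the Jacobian of the flow with respect to $\nu_N$. Since $\Phi_t$ is injective, we have $\int J_t\,\d\nu_N=\nu_N(\Phi_t(\Omega))\le1$. On the other hand, Liouville's formula and Lemma~\ref{lem:key} give
\[
\frac{\d}{\d t}\log J_t(\x)=-\frac N\alpha(\mathcal LF_N)(\Phi_t(\x))\ge\frac{Nr}\alpha\bigl(F_N(\Phi_t(\x))-\varepsilon_N\bigr).
\]
As $F_N$ decreases along the flow, it follows that
\[
\int e^{f}\,\d\nu_N\le1,\qquad f(\x)\coloneqq\frac{Nrt}\alpha\bigl(F_N(\Phi_t(\x))-\varepsilon_N\bigr).
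\]
Part i) follows from \eqref{eq:DV} with $P=\mu_0^{\otimes N}$ and $Q=\nu_N$. For ii), we have $\E\,e^f\le M^N$. By Markov's inequality, the event $f>N(1+\log M)$ has probability at most $e^{-N}$. \qed
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Flow between Dirac Measures}
If we multiply \eqref{eq:H} by $\alpha$ and formally let $\alpha\to0$, we get
\[
\frac{\d}{\d t}\,\frac12W_2^2(\gamma(t),\delta_q)=-r\,\F_{\delta_q}(\gamma(t)).
\]
This agrees with the explicit flow from $\delta_{-1}$ to $\delta_0$ found in \cite{HBGS} for $d=r=1$. For $t>\frac12$, that flow has density $\frac1{2t}$ on $[-1,0]$ and the remaining mass at $0$. Hence $\frac12W_2^2(\gamma(t),\delta_0)=\frac1{12t}$ and $\F_{\delta_0}(\gamma(t))=\frac1{12t^2}$. In this sense, the KL divergence in Theorem~\ref{thm:flow} takes over the role which the squared Wasserstein distance plays for a Dirac target.

\subsection{Stationary Spheres}
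Spurious critical points of the kind constructed in \cite{RSW} are present for $\nu=\Nor(0,\Id)$. Let $\mu$ be the uniform measure on the sphere of radius $\rho$ around the origin. On this sphere, $v_\mu$ is radial, with outward component
\[
\frac r2\,\rho^{r-1}\,\E|\omega-\omega'|^r-u'(\rho).
\]
Here $\omega,\omega'$ are independent and uniform on the unit sphere, and $u=\psi*\nu$ is written as a function of the radius. We have $u'(\rho)=O(\rho)$ as $\rho\to0$ and $u'(\rho)\sim r\rho^{r-1}$ as $\rho\to\infty$. Moreover, $\E|\omega-\omega'|^r\le2^{r/2}<2$. The component therefore changes sign, and for some $\rho>0$ the measure $\mu\ne\nu$ is stationary. Theorem~\ref{thm:flow} shows that no flow starting from a bounded density converges to it, not even a radially symmetric one.

\subsection{Sharpness of the Rate}
Let $\nu=\Nor(0,\Id)$ and $\mu_0=\Nor(Re_1,\Id)$, so that $\KL(\mu_0,\nu)=R^2/2$. From $\|\delta_x-\delta_y\|_K=|x-y|^{r/2}$ and Minkowski's inequality, we get $\|\mu-\mu'\|_K\le W_2(\mu,\mu')^{r/2}$. In particular,
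\[
R^{r/2}-2d^{r/4}\le\|\mu_0-\nu\|_K\le R^{r/2}.
\]
By \eqref{eq:diss}, we have $W_2^2(\gamma(t),\mu_0)\le t\,\F_\nu(\mu_0)\le tR^r$. At time $t=R^{2-r}/16$, this gives $\|\gamma(t)-\mu_0\|_K\le\frac12R^{r/2}$. For large $R$, we conclude that $\|\gamma(t)-\nu\|_K\ge\frac14R^{r/2}$, that is,
\[
\F_\nu(\gamma(t))\ge\frac{\KL(\mu_0,\nu)}{128\,t}.
\]
Thus, in every dimension and for every large $t$, some initial measure attains \eqref{eq:rate} up to an absolute constant.

\section{Conclusions}\label{sec:conc}

We have shown that the loss of geodesic convexity in dimensions $d\ge2$ does not prevent MMD flows with the negative distance kernel from converging globally. For isotropic Gaussian targets and their small perturbations, the flow has the rate $1/t$ known from convex optimization. For all nondegenerate Gaussians, almost every particle flow ends at a small discrepancy.

Our results make no claim about general targets. Two questions remain open even for Gaussians. For strongly anisotropic covariances, we proved convergence of the flow of densities only with the preconditioning of Remark~\ref{rem:precond}. Further, we do not know whether the decreasing quantity $\KL(\gamma(t),\nu)$ tends to zero. Since it equals $\KL(\mu_0,(X_t^{-1})_\#\nu)$, a positive answer would make the reversed MMD flow a consistent generative model for every $\mu_0\in\P_2^b(\R^d)$.

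\end{document}
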